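# Accelerated alternating minimization and the limits of adaptability to strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated gradient method with small-dimensional relaxation (AGMsDR) and accelerated alternating minimization (AAM) converge linearly on $L$-smooth $\mu$-strongly convex functions without being given $\mu$. We study how far the known rates can be improved. Let $\kappa=L/\mu$.

The first part concerns AGMsDR and assumes $\kappa\ge2$. With step $1/L$ and initial distance $R$, its worst-case error after $N$ iterations equals $LR^2(1-1/\kappa)^{2N}/\min\{N,\kappa\}^2$ up to absolute constants, already in dimension two.

The second part contains the main result. For two blocks and every $\kappa>1$, the worst-case asymptotic convergence factor of AAM is exactly
$$\left(\frac{\kappa-3+2\sqrt2}{\kappa+3-2\sqrt2}\right)^4 .$$
At high accuracy, its worst case therefore takes more than $2.9$ times as many block minimizations as that of plain alternating minimization. For $n$ blocks, the factor of the parameter-free version is $1-(1+O(n^{-1/2}))/(n\kappa)$. So the known guarantee is asymptotically sharp, including its constant.

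Finally, we examine the hypothesis that AAM profits from well-conditioned blocks. On nearly separable quadratics in three variables, and on $3\times2$ entropic transport problems, parameter-free AAM can be slower than plain alternating minimization (Sinkhorn's algorithm in the transport case) by an arbitrarily large factor.

**Keywords:** convex optimization, alternating minimization, lower bounds.

## Introduction

Our object is the problem $\min_x f(x)$ on a finite-dimensional Euclidean space. The function $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu<L$. We write $\kappa=L/\mu$ and $\Delta(x)=f(x)-\min f$. For alternating methods, the coordinates are split into $n$ blocks, and $f$ can be minimized exactly over any one block.

Rates for plain alternating minimization and for greedy coordinate selection can be found in [4, 5, 6], and an accelerated scheme with one exactly minimized block in [7]. The method AGMsDR [2] chooses its momentum by a line search. The method AAM [3] replaces the gradient step of AGMsDR by a greedy block minimization. Tupitsa [1] (see also [4]) showed that these two methods, when not given $\mu$, reduce $\Delta$ at each iteration by the factors $1-1/\kappa$ and $1-1/(n\kappa)$. To explain the good experimental performance of AAM, he suggested that it adapts to the conditioning of the individual blocks.

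The known obstructions to acceleration without $\mu$ concern other methods. Arjevani and Shamir [8] treat methods whose coefficients do not depend on the objective. The closest result is by Kuruzov, Dorofeev and Gasnikov [9]. For $\kappa\ge12$ they construct a function on which sequential subspace optimization has the factor $(1-3/\kappa)^2$. Their methods make one exact subspace search per iteration and accumulate gradients with weights fixed in advance. Block minimization and weights that depend on $f$ are outside that model.

We define the *worst-case factor* of a method as
$$\rho=\sup\ \limsup_{k\to\infty}\Delta(x^k)^{1/k}.$$
The supremum is over all dimensions, all $f\in\mathcal F_{\mu,L}$, all starting points and, for AAM, all partitions into $n$ blocks. No guarantee $\Delta(x^k)\le C(f,x^0)\,\tilde\rho^{\,k}$ can hold with $\tilde\rho<\rho$. We obtain the following values.

| Method | Guarantee from [1] | Worst-case factor |
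|---|---|---|
| AGMsDR, step $1/L$, $\kappa\ge2$ | $1-\frac1\kappa$ | $\left(1-\frac1\kappa\right)^2$ |
| AGMsDR, exact search, $\kappa\ge2$ | $1-\frac1\kappa$ | $\left(\frac{\kappa-1}{\kappa+1}\right)^2$ |
| AAM, two blocks, $L$ known or unknown | $1-\frac1{2\kappa}$ | $\left(\frac{\kappa-3+2\sqrt2}{\kappa+3-2\sqrt2}\right)^4$ |
| AAM, $n$ blocks, $L$ unknown | $1-\frac1{n\kappa}$ | $1-\frac{1+O(n^{-1/2})}{n\kappa}$ |

In the first two rows the upper bounds follow at once from [10, 11], and what is new is that the momentum does not improve them. For two blocks, both bounds are new.

The lower bounds rest on one observation. The auxiliary point $v^k$ of these methods converges, but not necessarily to the minimizer. The momentum search then runs along an almost fixed direction. In AAM it can push the gradient back into the block that has just been minimized, and the greedy rule then selects that block forever.

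We use the interpolation theorem of [12] and the inexact line search bound of [10]. The device of joining a short initial trajectory to a slow tail by interpolation also appears in [9]. Rotating planar trajectories were used against the heavy-ball method in [13].

The next section treats AGMsDR, the one after it treats AAM, and the last compares AAM with plain alternating minimization.

## Adaptability of the accelerated gradient method

We write the method of [2] in the following equivalent form. It stops if $g^k=0$.

**Algorithm 1 (AGMsDR).** Set $A_0=0$ and $v^0=x^0$. For $k\ge0$:

1. Let $y^k$ minimize $f$ on the segment $[x^k,v^k]$, and put $g^k=\nabla f(y^k)$.
2. *Option (a).* Put $x^{k+1}=y^k-g^k/L$ and $t_k=1/L$.
   *Option (b).* Let $x^{k+1}$ minimize $f$ on the ray $\{y^k-hg^k:h\ge0\}$, and put
$$t_k=\frac{2\,(f(y^k)-f(x^{k+1}))}{\|g^k\|^2}.\tag{1}$$
3. Find $a_{k+1}>0$ from $a_{k+1}^2=t_k(A_k+a_{k+1})$. Put $A_{k+1}=A_k+a_{k+1}$ and $v^{k+1}=v^k-a_{k+1}g^k$.

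The inequality $\|\nabla f\|^2\ge2\mu\Delta$ and the descent lemma give, with $n=1$,
$$t_k\le\frac1\mu,\qquad \Delta(y^k)\le\Delta(x^k),\qquad \Delta(x^{k+1})\le\Big(1-\frac1{n\kappa}\Big)\Delta(y^k).\tag{2}$$
Moreover,
$$t_0,\dots,t_k\le T\quad\Longrightarrow\quad t_k\le a_{k+1}\le(k+1)T.\tag{3}$$
Indeed, by induction $A_k\le Tk(k+1)/2$, so $a=(k+1)T$ satisfies $a^2\ge T(A_k+a)$.

The first lemma says that once $x^j$ is near the minimizer, $v^k$ hardly moves again.

**Lemma 1.** *Let $f\in\mathcal F_{\mu,L}$ have minimizer $0$. Suppose that (2) holds and that $v^k$ is updated by step 3. For every $j$ there is $C=C(j,n,\kappa)$ such that*
$$\|x^k\|,\ \|y^k\|,\ \|v^k-v^j\|\le C\|x^j\|\qquad(k\ge j).$$

*Proof.* By (2), both $\|x^k\|$ and $\|y^k\|$ are at most $\sqrt\kappa\,(1-\frac1{n\kappa})^{(k-j)/2}\|x^j\|$. By (3), $\|v^{k+1}-v^k\|\le(k+1)\kappa\|y^k\|$. Summing over $k$ gives the claim. ∎

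The second lemma lets us choose the first few iterations independently of the later ones.

**Lemma 2.** *Let $\mu<\lambda<L$. There is $\omega\in(0,\frac12]$, depending only on a positive lower bound for $(\lambda-\mu)(L-\lambda)/L^2$, with the following property. Let $h\in\mathcal F_{\mu,L}$ satisfy $\min h=h(0)=0$, and let $X>0$, $\|\xi\|\le\omega X$ and $|\sigma|\le\omega LX^2$. Then some $f\in\mathcal F_{\mu,L}$ satisfies*
$$f(x)=h(x)\ \text{ for }\|x\|\le\omega X,\qquad f(x)=\tfrac\lambda2\|x-\xi\|^2+\sigma\ \text{ for }\|x\|\ge X.$$

*Proof.* By scaling, take $L=X=1$. By [12, Theorem 4], finitely many triples $(a,g_a,f_a)$ are the points, gradients and values of a function in $\mathcal F_{\mu,1}$ if and only if every pair satisfies
$$\Big|f_a-f_b-\tfrac12\langle g_a+g_b,s\rangle\Big|\le\frac{\langle w-\mu s,\ s-w\rangle}{2(1-\mu)},\qquad s=a-b,\quad w=g_a-g_b .$$
Here we have combined the two inequalities for the ordered pairs $(a,b)$ and $(b,a)$.

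The condition holds within each of our two regions. Let $\|a\|\ge1$ and $\|b\|\le\omega$. Then $s=a+O(\omega)$, $g_a=\lambda a+O(\omega)$, $g_b=O(\omega)$ and $f_a-f_b=\frac\lambda2\|a\|^2+O(\omega\|a\|)$, with absolute constants. The left side is $O(\omega)\|a\|^2$, and the numerator on the right is $\big((\lambda-\mu)(1-\lambda)+O(\omega)\big)\|a\|^2$. So the condition holds for small $\omega$.

Interpolate on increasing finite sets that contain $0$ and whose union is dense in both regions. By the Arzelà–Ascoli theorem, a subsequence of the interpolants converges locally uniformly, together with the gradients. The limit is the required $f$. ∎

All searches in the algorithms are convex problems. We can therefore verify a proposed trajectory by checking the optimality conditions at its points alone.

**Theorem 1.** *Let $\kappa\ge2$.*

*(a) For option (a), let $W_N$ be the supremum of $\Delta(x^N)$ over $f\in\mathcal F_{\mu,L}$ and starting points within distance $R$ of the minimizer. There is an absolute constant $c>0$ such that, for all $N\ge1$,*
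$$c\,\frac{LR^2}{\min\{N,\kappa\}^2}\Big(1-\frac1\kappa\Big)^{2N}\le W_N\le128\,\frac{LR^2}{\min\{N,\kappa\}^2}\Big(1-\frac1\kappa\Big)^{2N}.$$
*One function gives the lower bound for all $N\ge\kappa$, and $\rho=(1-1/\kappa)^2$.*

*(b) For option (b), $\rho=\big(\frac{\kappa-1}{\kappa+1}\big)^2$.*

*All these lower bounds hold on $\mathbb R^2$.*

*Proof.* **Upper bounds.** A gradient step of length $1/L$ multiplies $\Delta$ by at most $(1-1/\kappa)^2$ [11, Theorem 3.3]. An exact gradient search multiplies it by at most $(\frac{\kappa-1}{\kappa+1})^2$ [10, Theorem 1.2]. Also $\Delta(x^k)\le2LR^2/k^2$ [2]. For (a), use the last bound at $k=\min\{N,\lceil\kappa\rceil\}$ and the first one afterwards, noting that $(1-1/\kappa)^{-2k}\le64$.

For the lower bounds take $L=1$ and $\lambda=3/4$. Then $\omega$ in Lemma 2 can be taken to be an absolute constant.

**Lower bound in (a).** Since $\Delta(x^1)\ge\Delta(x^2)$, we may assume $N\ge2$. Put $K=\min\{N,\kappa\}$ and $\nu=\max\{\mu,N^{-2}\}$. Then
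$$\nu\le\tfrac12,\qquad\nu K^2\ge1,\qquad\min\{N,1/\nu\}\le K,\qquad(1-\nu)^{2N}\ge\tfrac14(1-\mu)^{2N}.$$
Let $\theta\le\omega$ be a small absolute constant. Apply Lemma 2 on $\mathbb R^2$ with
$$h=\tfrac\nu2\|x\|^2,\qquad X=1,\qquad\sigma=0,\qquad\xi=\frac{\theta}{K\sqrt\nu}\,e_1 .$$
Start from $x^0=\xi+20e_2$. Since $a_1=1$ and $a_2=(1+\sqrt5)/2$, we get
$$x^1=v^1=\xi+5e_2,\qquad x^2=\xi+\tfrac54e_2,\qquad v^2=\xi-\big(\tfrac{15}4a_2-5\big)e_2 ,$$
where $\frac{15}4a_2-5>1$. The segment $[x^2,v^2]$ contains $\xi$ and is orthogonal to $\nabla f(\xi)=\nu\xi$. Hence $y^2=\xi$.

From here the iterates turn around the origin. Put $p_k=\|y^k\|$ and $V_k=\|v^k-y^k\|$. We prove by induction that, for $2\le k\le N$,
$$v^k-y^k\perp y^k,\qquad V_k\ge\tfrac12,\qquad0<p_k\le(1-\nu)^{k-2}\|\xi\| .$$
Choose orthonormal coordinates in which $y^k=(p_k,0)$ and $v^k=(p_k,V_k)$. Then
$$x^{k+1}=\big((1-\nu)p_k,\,0\big),\qquad v^{k+1}-x^{k+1}=\big(-(a_{k+1}-1)\nu p_k,\ V_k\big).$$
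Define $\alpha_k\in[0,\pi/2)$ by $\tan\alpha_k=(a_{k+1}-1)\nu p_k/V_k$. By (3), $\tan\alpha_k\le2k\nu p_k$.

The segment $[x^{k+1},v^{k+1}]$ has length at least $V_k$. The foot of the perpendicular from $0$ to its line lies at distance $(1-\nu)p_k\sin\alpha_k\le2k\nu p_k^2$ from $x^{k+1}$, in the direction of $v^{k+1}$. If this distance is less than $V_k$, the foot is $y^{k+1}$, and
$$p_{k+1}=(1-\nu)p_k\cos\alpha_k,\qquad V_{k+1}\ge V_k-2k\nu p_k^2 .$$
For $l=1,2$ we have $\sum_{i=2}^Ni^l(1-\nu)^{2(i-2)}=O(\min\{N,1/\nu\}^{l+1})$. Since $\nu\|\xi\|^2=\theta^2/K^2$, it follows that
$$\sum_{i=2}^k2i\nu p_i^2=O(\theta^2),\qquad\sum_{i=2}^k\tan^2\alpha_i=O(\theta^2).$$
As $V_2>1$, for small $\theta$ the first estimate gives $V_k-2k\nu p_k^2\ge\frac12$ and completes the induction. The second gives $\prod_i\cos\alpha_i\ge\frac12$. Therefore
$$\Delta(x^N)\ge\Delta(y^N)=\frac\nu2p_N^2\ge\frac{\theta^2}{32K^2}(1-\mu)^{2N}.$$
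Since $\|x^0\|\le21$, scaling gives the stated bound. For $N\ge\kappa$ we have $K=\kappa$ and $\nu=\mu$, so $f$ does not depend on $N$.

**Lower bound in (b).** Let $h=\frac12\langle Hx,x\rangle$, where $H$ has eigenvalue $\mu$ on $(1,1)$ and eigenvalue $1$ on $(1,-1)$. Put $\xi=\eta H^{-1}e_1$ with small $\eta>0$. The gradients of steepest descent on $h$ from $\xi$ are alternately positive multiples of $e_1$ and $e_2$. Each step multiplies $h$ by $(\frac{\kappa-1}{\kappa+1})^2$.

Apply Lemma 2 to $h$ with $X=1$, centre $\xi$ and $\sigma=h(\xi)$. Call the result $f_1$, and put $\xi'=\xi-2e_2$. Apply the lemma again, to $f_1$, with $X=3/\omega$, centre $\xi'$ and $\sigma=f_1(\xi')-1$. Run option (b) on the resulting function from $x^0=\xi'+2Xe_1$.

The gradient at $\xi'$ is $-2\lambda e_2$, and the gradient at $\xi$ is $\eta e_1$. Hence $x^1=\xi'$, and (1) gives $v^1=\xi'+e_1/(\lambda X)$. Next, $y^1=\xi'$, $x^2=\xi$ and $t_1=1/\lambda<a_2$. Thus
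$$v^2-\xi=\frac{e_1}{\lambda X}+2(\lambda a_2-1)e_2 .$$
Both coordinates are positive and independent of $\eta$. By Lemma 1, for small $\eta$ and all $k\ge2$, the vector $v^k-x^k$ has positive coordinates and $f=h$ near $x^k$. By induction $\langle\nabla f(x^k),v^k-x^k\rangle>0$, so $y^k=x^k$ and the method coincides with steepest descent on $h$. ∎

Thus, for option (a), strong convexity improves the worst-case bound $LR^2/N^2$ by at most a constant factor during the first $\kappa$ iterations.

## Alternating minimization

Let $S_i(x)$ be the set of points that differ from $x$ only in block $i$, and let $g_i$ denote block $i$ of a vector $g$. The following is Algorithm 2 of [1] with its strong convexity parameter set to zero.

**Algorithm 2 (AAM).** Use Algorithm 1 with step 2 replaced by:

2. Choose $i_k\in\arg\max_i\|g^k_i\|$, and let $x^{k+1}$ minimize $f$ on $S_{i_k}(y^k)$. Put $t_k=1/(nL)$ (*fixed rule*, $L$ known), or define $t_k$ by (1) (*adaptive rule*, $L$ unknown).

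The adaptive rule gives the parameter-free method of [3]. Both rules satisfy (2), so Lemma 1 applies. We write $\rho_n$ for the worst-case factor with $n$ blocks and put
$$r(\varphi)=\frac{\kappa-\tan^2(\varphi/2)}{\kappa+\tan^2(\varphi/2)},\qquad0\le\varphi\le\frac\pi2 .$$

We begin with the upper bound for two blocks. The idea is that the two searches of one iteration must together turn the gradient through a right angle.

**Lemma 3.** *Let $n=2$, $f\in\mathcal F_{\mu,L}$ and $k\ge1$. With either rule, Algorithm 2 satisfies $\Delta(x^{k+1})\le r(\pi/4)^4\Delta(x^k)$. In plain alternating minimization, every block step after the first multiplies $\Delta$ by at most $r(\pi/2)^2$.*

*Proof.* Theorem 5.1 of [10] states that if $0<\varphi\le\pi/2$ and $\|u-\nabla f(y)\|\le\cos\varphi\,\|\nabla f(y)\|$, then $\min_{h\in\mathbb R}\Delta(y-hu)\le r(\varphi)^2\Delta(y)$. We use it in the following form, which is implicit in its proof:
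$$\left.\begin{aligned}&\langle\nabla f(x),y-x\rangle\ge0,\\&|\langle\nabla f(x),\nabla f(y)\rangle|\le\cos\varphi\,\|\nabla f(x)\|\,\|\nabla f(y)\|\end{aligned}\right\}\ \Longrightarrow\ \Delta(x)\le r(\varphi)^2\Delta(y).\tag{4}$$
To deduce (4), let $u$ be the projection of $\nabla f(y)$ onto $\nabla f(x)^\perp$. Convexity gives $f(y-hu)\ge f(x)$ for all $h$, and the cited theorem applies. The case $\varphi=0$ follows by taking $h=0$.

In plain alternating minimization, the gradients after consecutive steps are supported on different blocks. So (4) applies with $\varphi=\pi/2$.

For Algorithm 2, define $\psi\in[\pi/4,\pi/2]$ by $\|g^k_{i_k}\|=\sin\psi\,\|g^k\|$. The gradient at $x^{k+1}$ vanishes on block $i_k$. So (4) gives
$$\Delta(x^{k+1})\le r(\psi)^2\Delta(y^k).$$
Since $k\ge1$, the vector $\nabla f(x^k)$ is supported on a single block. Hence $|\langle g^k,\nabla f(x^k)\rangle|\le\sin\psi\,\|g^k\|\,\|\nabla f(x^k)\|$. Optimality of $y^k$ gives $\langle g^k,x^k-y^k\rangle\ge0$. By (4),
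$$\Delta(y^k)\le r(\pi/2-\psi)^2\Delta(x^k).$$
The function $-\ln r(\varphi)=2\operatorname{artanh}\big(\tan^2(\varphi/2)/\kappa\big)$ is convex on $[0,\pi/2]$. Therefore $r(\psi)\,r(\pi/2-\psi)\le r(\pi/4)^2$. ∎

For the lower bounds we first study the iteration in which the momentum direction is frozen. Let $H\succ0$, and let $E$ be an $H$-invariant subspace containing the coordinate subspaces of blocks $1,\dots,m$. Let $d,z\in E$ be nonzero.

Denote by $P_dx$ and $P_ix$ the minimizers of $\frac12\langle H\cdot,\cdot\rangle$ on $x+\mathbb Rd$ and on $S_i(x)$. The maps $P_d,P_1,\dots,P_m$ are linear and preserve $E$. Put $z_0=z$ and $z_l=P_lP_dz_{l-1}$, and let $M$ be the restriction of $P_mP_d\cdots P_1P_d$ to $E$.

We call $(H,d,z)$ a *stable cycle* of length $m$ with factor $q\in(0,1)$ if two conditions hold.

- **(C1)** For $l=1,\dots,m$, we have $\langle Hz_{l-1},d\rangle<0$, and block $l$ of $HP_dz_{l-1}$ has strictly larger norm than each of its other blocks.
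- **(C2)** $Mz=q^mz$, the eigenvalue $q^m$ is algebraically simple, and all other eigenvalues of $M$ have smaller modulus.

The next lemma shows that Algorithm 2 cannot escape from a stable cycle.

**Lemma 4.** *Fix a stable cycle, constants $\mu<L$, an index $j$ and $q'\in(0,q)$. There is $\delta>0$ with the following property. Let $f\in\mathcal F_{\mu,L}$ have minimizer $0$, and let $\nabla f(E)\subset E$. Suppose that a run of Algorithm 2, with either rule, has $x^j,v^j\in E\setminus\{0\}$ and*
$$\angle(x^j,z)<\delta,\qquad\angle(v^j,d)<\delta,\qquad\|x^j\|<\delta\|v^j\|.\tag{5}$$
*Suppose also that $\|\nabla f(x)-Hx\|\le\delta\|x\|$ whenever $f(x)\le f(x^j)$. Then $\liminf_k\Delta(x^k)^{1/k}\ge q'^2$.*

*Proof.* Normalize $\|d\|=1$. The implied constants below depend only on the fixed data. By Lemma 1, for all $k\ge j$,
$$d^k:=\frac{v^k-x^k}{\|v^k-x^k\|}=d+O(\delta),\qquad\|y^k\|=O(\delta)\|v^k\| .$$
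In particular, $y^k\ne v^k$.

*One step.* Suppose that $x^k,v^k\in E$ and that $\angle(x^k,z_{l-1})$ is below a sufficiently small constant independent of $\delta$. By (C1), $\langle\nabla f(x^k),d^k\rangle<0$. So $y^k=x^k+bd^k$ is interior to the segment, and $\langle g^k,d^k\rangle=0$.

Since $f$ decreases, $y^k$, $x^{k+1}$ and $b$ are all $O(\|x^k\|)$. It follows that $\langle H(x^k+bd),d\rangle=O(\delta)\|x^k\|$, which gives $y^k=P_dx^k+O(\delta)\|x^k\|$. By (C1), block $l$ is selected. Block $l$ of $Hx^{k+1}$ is then $O(\delta)\|x^k\|$, so
$$x^{k+1}=P_lP_dx^k+O(\delta)\|x^k\|.\tag{6}$$
Also $x^{k+1},v^{k+1}\in E$.

*An invariant cone.* By (C2), $E=\mathbb Rz\oplus W$, where $W$ is $M$-invariant and has a norm $|\cdot|$ with $|Mw|\le q_1^m|w|$ for some $q_1<q$. Put
$$\mathcal K=\{\alpha z+w:\ \alpha>0,\ w\in W,\ |w|\le\tau\alpha\}.$$
Fix $\tau>0$ so small that, for all small $\delta$, estimate (6) applies $m$ times in succession whenever $x^k\in\mathcal K$ and $v^k\in E$. If $x^k=\alpha z+w\in\mathcal K$, then $x^{k+m}=Mx^k+O(\delta)\alpha=\alpha'z+w'$, where
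$$\alpha'\ge(q^m-O(\delta))\alpha,\qquad|w'|\le(q_1^m\tau+O(\delta))\alpha .$$
For small $\delta$ this gives $x^{k+m}\in\mathcal K$ and $\alpha'\ge q'^m\alpha$, while (5) gives $x^j\in\mathcal K$. Thus $\|x^{j+im}\|$ is at least a positive constant times $q'^{im}$. Strong convexity and the monotonicity of $\Delta(x^k)$ finish the proof. ∎

The algorithm starts with $v^0=x^0$, which is far from (5). With the adaptive rule, one extra coordinate is enough to reach (5) in a single iteration.

**Lemma 5.** *Fix a stable cycle, $q'\in(0,q)$ and $\lambda>0$. Append a coordinate vector $e_0$ to block $m$, and put $H_0=\lambda\oplus H$ and $E_0=\mathbb Re_0\oplus E$. Let $\tilde H$ be a symmetric matrix sufficiently close to $H_0$ such that*
$$\tilde HE_0\subset E_0,\qquad\tilde He_0=\tilde\lambda e_0-\varepsilon d\quad\text{with }\varepsilon>0 .$$
*Then Algorithm 2 with the adaptive rule, applied to $\frac12\langle\tilde Hx,x\rangle$, satisfies $\liminf_k\Delta(x^k)^{1/k}\ge q'^2$ for all $x^0$ in a nonempty open subset of $E_0$.*

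*If $E_0$ is the whole space, the same bound holds for every convex $C^2$ function with minimizer $0$ and Hessian $\tilde H$ at $0$, from some starting points arbitrarily close to $0$.*

*Proof.* The triple $(H_0,d,z)$ is a stable cycle on $E_0$, because the maps are unchanged on $E$ and $Me_0=0$. Choose $\mu,L$ with the spectrum of $H_0$ inside $(\mu,L)$; the adaptive rule does not use them. Take $\delta$ from Lemma 4 with $j=1$.

From $x^0=e_0$ the gradient is $\tilde\lambda e_0-\varepsilon d$, and its block $m$ is strictly the largest. Hence $x^1=0$, and (1) gives
$$a_1=\frac{\tilde\lambda}{\tilde\lambda^2+\varepsilon^2\|d\|^2},\qquad v^1=\frac{\varepsilon}{\tilde\lambda^2+\varepsilon^2\|d\|^2}\big(\tilde\lambda d+\varepsilon\|d\|^2e_0\big).$$
So $v^1\neq0$, and $\angle(v^1,d)<\delta$ when $\tilde H$ is close to $H_0$.

Now start from $x^0=e_0+\eta z$ with small $\eta>0$. Then $x^1=\eta\tilde P_mz$, where $\tilde P_m$ is the block minimization map of $\tilde H$. Since $Mz=q^mz$ implies $P_mz=z$, we have $\angle(x^1,z)<\delta$ when $\tilde H$ is close to $H_0$. As $\eta\to0$, the point $v^1$ tends to the nonzero vector above. So (5) holds for small $\eta$, and by continuity for all nearby starting points in $E_0$. Lemma 4 proves the first claim.

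For the second claim, the run on $f$ from $sx^0$ is $s$ times the run on $f_s(x)=s^{-2}(f(sx)-f(0))$ from $x^0$. As $s\to0$, the function $f_s$ tends to $Q=\frac12\langle\tilde Hx,x\rangle$ in $C^2$ on every ball. Fix a smooth compactly supported $\chi$ equal to $1$ on a large ball, and put $\hat f_s=Q+\chi(f_s-Q)$.

The Hessian of $\hat f_s$ tends to $\tilde H$ uniformly, and the first iteration on $\hat f_s$ tends to that on $Q$. So Lemma 4 applies to $\hat f_s$ for small $s$. The convex functions $\hat f_s$ and $f_s$ agree near the sublevel set of $x^0$, so they generate the same run. ∎

It remains to find slow cycles. The first family below is modelled on the worst case of inexact steepest descent [10, Example 5.2]. The second has a diagonal matrix.

**Lemma 6.** *Let each block consist of one coordinate. There are stable cycles, with the spectrum of $H$ in $[\mu,L]$, of the following kinds.*

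*(i) For $n=2$ and any $\varphi\in(\pi/4,\pi/2)$: length $1$, factor $r(\varphi)^2$, $E=\mathbb R^2$, $d=(\cos\varphi,-\sin\varphi)$ and $Hz=e_2$.*

*(ii) For any $1\le m<n$: length $m$ and any factor $q>0$ with*
$$\frac1q>1+\frac{m+1}{2m(n-m)\kappa}.\tag{7}$$
*For $n=2$ and $m=1$, this family includes $E=\mathbb R^2$, $H=\operatorname{diag}(L,\mu)$, $d=(1,-2)$ and $q=(1+4/\kappa)^{-1}$.*

*Proof.* (i) Put $w_\alpha=(\sin\alpha,\cos\alpha)$ and
$$H=LI-(L-\mu)\,w_{\varphi/2}w_{\varphi/2}^T,\qquad z=H^{-1}w_0,\qquad z'=H^{-1}w_\varphi .$$
We have $d\perp w_\varphi$ and $e_1\perp w_0$. So $P_d$ and $P_1$ are the $H$-orthogonal projections onto $\mathbb Rz'$ and $\mathbb Rz$. Further,
$$\langle Hz,z\rangle=\langle Hz',z'\rangle=\frac{\cos^2\frac\varphi2}{\mu}+\frac{\sin^2\frac\varphi2}{L},\qquad\langle Hz,z'\rangle=\frac{\cos^2\frac\varphi2}{\mu}-\frac{\sin^2\frac\varphi2}{L}.$$
Hence $P_dz=r(\varphi)z'$ and $P_1z'=r(\varphi)z$. Since $M$ has rank one, (C2) holds. Condition (C1) holds because $\langle Hz,d\rangle=-\sin\varphi$, $HP_dz=r(\varphi)w_\varphi$ and $\sin\varphi>\cos\varphi>0$.

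(ii) Take $L=1$. Let $H$ be diagonal, with $m$ entries equal to $1$ followed by $n-m$ entries equal to $\mu$. Put
$$\bar e=\frac{e_{m+1}+\dots+e_n}{\sqrt{n-m}},\qquad E=\operatorname{span}\{e_1,\dots,e_m,\bar e\},$$
and write vectors of $E$ in this basis. Let $s_l=1+q^{-1}+\dots+q^{-(l-1)}$, with $s_0=0$, and let $\Sigma=s_1+\dots+s_m$. Define $D>0$ and $\zeta$ by
$$\mu D^2=(q^{-1}-1)\Sigma=\sum_{l=1}^m(q^{-l}-1),\qquad\zeta=\frac{\Sigma}{\mu D}.$$
Put
$$d=(1,\dots,1;\,-D),\qquad y=(s_m,\dots,s_1;\,\zeta),\qquad z=y-d .$$
Then $\langle Hy,d\rangle=0$, so $P_dz=y$ and $\langle Hz,d\rangle=-\langle Hd,d\rangle<0$. The identities $s_l-1=s_{l-1}/q$ and $\zeta+D=\zeta/q$ give
$$qz=(s_{m-1},\dots,s_1,0;\,\zeta),\qquad z_1=P_1y=(0,s_{m-1},\dots,s_1;\,\zeta).$$
Thus $z_1$ is $qz$ with its first $m$ coordinates shifted cyclically. By symmetry, $Mz=q^mz$, and it suffices to check (C1) for $l=1$.

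The last $n-m$ coordinates of $Hy$ all equal $\mu\zeta/\sqrt{n-m}$. Since $s_l\le ls_m/m$ and $s_m\ge m$, we have $\Sigma\le\frac{m+1}{2m}s_m^2$. By (7),
$$(\mu\zeta)^2=\frac{\mu\Sigma}{q^{-1}-1}<(n-m)s_m^2 .$$
So the first coordinate of $Hy$ is strictly the largest, and (C1) holds.

For (C2), take any $x\in E$ and apply $P_d,P_1,P_d,P_2,\dots$ cyclically. Let $b_kd$ be the displacement made by the $k$-th application of $P_d$. For $k>m$, the following block step sets to zero a coordinate equal to $b_k+\dots+b_{k-m+1}$. Just before that step, $\langle H\cdot,d\rangle=0$. Since $\langle Hd,d\rangle=m+\mu D^2=\sum_{l=1}^mq^{-l}$, we obtain
$$\Big(\sum_{l=1}^mq^{-l}\Big)b_{k+1}=b_k+\dots+b_{k-m+1}.$$
The characteristic roots $\vartheta$ solve $\sum_{l=1}^m\vartheta^{-l}=\sum_{l=1}^mq^{-l}$. The root $q$ is simple, and by the triangle inequality every other root has modulus less than $q$. So $q^{-k}b_k$ converges to a linear functional of $x$.

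For $i\ge2$, the vector $M^ix$ is a fixed linear function of $b_{im-m+1},\dots,b_{im}$. Indeed, before the last block step its first $m$ coordinates are partial sums of these numbers, and the remaining coordinate is determined by $\langle H\cdot,d\rangle=0$. Hence $(q^{-m}M)^i$ converges to an operator of rank at most one, and this operator fixes $z$. This implies (C2).

The particular cycle for $n=2$ is the case $D=2$. ∎

**Theorem 2.** *For every $\kappa>1$, Algorithm 2 with two blocks and either rule has the worst-case factor*
$$\rho_2=r(\pi/4)^4=\left(\frac{\kappa-3+2\sqrt2}{\kappa+3-2\sqrt2}\right)^4 .$$
*For the adaptive rule, this value is approached by quadratics on $\mathbb R^3$, each with an open set of starting points. For the fixed rule, it is approached by functions on $\mathbb R^2$.*

*Proof.* The upper bound is Lemma 3, and $\tan^2(\pi/8)=3-2\sqrt2$.

**Adaptive rule.** Take the cycle of Lemma 6(i) for constants $\mu',L'$ with $\mu<\mu'<L'<L$. Apply Lemma 5 with $\lambda=L'$ and
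$$\tilde H=H_0-\varepsilon\,(e_0d^T+de_0^T).\tag{8}$$
For small $\varepsilon>0$, the spectrum of $\tilde H$ lies in $[\mu,L]$. Now let $q'\to q$, $\varphi\to\pi/4$, $\mu'\to\mu$ and $L'\to L$.

**Fixed rule.** Take $L=1$ and the cycle of Lemma 6(i). Here $t_k=\frac12$, so
$$a_1=\tfrac12,\qquad a_2=\tfrac{1+\sqrt5}4=0.809\ldots,\qquad a_3=1.096\ldots$$
First run the algorithm on $\frac\lambda2\|x\|^2$ from $x^0=(\sqrt{1-s},\sqrt s)$, where $0<s\le0.27$. For $\lambda=1$ it selects blocks $1,2,1$, without ties, and produces
$$x^1=(0,\sqrt s),\qquad v^1=\tfrac12x^0,\qquad y^1=x^1+2s(v^1-x^1)=\big(s\sqrt{1-s},\ (1-s)\sqrt s\big),$$
$$x^2=y^2=\big(s\sqrt{1-s},\ 0\big),\qquad x^3=0,$$
$$v^3=\Big(\sqrt{1-s}\,\big(\tfrac12-(a_2+a_3)s\big),\ \ \sqrt s\,\big(\tfrac12-a_2(1-s)\big)\Big).$$
The equality $y^2=x^2$ holds because $\langle x^2,v^2-x^2\rangle=s(1-s)\big(\frac12-(1+a_2)s\big)>0$.

The second coordinate of $v^3$ is always negative. The first is negative at $s=0.27$, and $v^3\to(\frac12,0)$ as $s\to0$. So on some compact interval $[s_0,0.27]$ the direction of $v^3$ passes from one side of $d$ to the other. All inequalities used are strict, so the same is true for some $\lambda\in(\mu,1)$ close to $1$. Fix this $\lambda$ and a value of $s$ for which $x^3=0$ and $v^3$ is a positive multiple of $d$. Scale $x^0$ so that $x^0,x^1,y^1,x^2$ all have norm at least $2$.

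Apply Lemma 2 with $h=\frac12\langle Hx,x\rangle$, $X=1$, $\sigma=0$ and $\xi=\eta z$, and translate the starting point by $\xi$. The points $x^0,x^1,y^1,x^2,y^2$ and $v^1,v^2,v^3$ are then translated by $\xi$. Since $\nabla f(\xi)=\eta e_2$ vanishes on block 1, we also have $x^3=\xi$. For small $\eta>0$, Lemma 4 applies with $j=3$. Let $q'\to q$ and $\varphi\to\pi/4$. ∎

For large $\kappa$ we have $1-\rho_2\sim8(3-2\sqrt2)/\kappa\approx1.37/\kappa$. The corresponding values are $2/\kappa$ and $4/\kappa$ for the two options of AGMsDR, and Lemma 3 guarantees $4/\kappa$ for plain alternating minimization. For every $\kappa>1$, strict convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\frac{\ln r(\pi/2)^2}{\ln\rho_2}=\frac{\operatorname{artanh}(1/\kappa)}{2\operatorname{artanh}\big((3-2\sqrt2)/\kappa\big)}>\frac{3+2\sqrt2}{2}>2.9 .$$
This is the comparison stated in the abstract.

**Theorem 3.** *Let $n\ge2$ and $\kappa>1$. For the adaptive rule and every integer $1\le m<n$,*
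$$\Big(1+\frac{m+1}{2m(n-m)\kappa}\Big)^{-2}\le\rho_n\le1-\frac1{n\kappa}.$$
*In particular, $n\kappa(1-\rho_n)=1+O(n^{-1/2})$ uniformly in $\kappa$. For the fixed rule,*
$$\Big(1-\frac1\kappa\Big)^{4/(n-1)}\le\rho_n\le1-\frac1{n\kappa}.$$
*The lower bounds hold already for the class of quadratic functions.*

*Proof.* The upper bounds follow from (2). For the adaptive rule, repeat the argument with the matrix (8), using the cycles of Lemma 6(ii). The resulting bounds give
$$1\le n\kappa(1-\rho_n)\le\frac{(m+1)n}{m(n-m)} .$$
Taking $m=\lfloor\sqrt n\rfloor$ gives the asymptotic formula.

For the fixed rule, take $L=1$ and $H=I-\frac{1-\mu}n\mathbf 1\mathbf 1^T$. Define $q\in(0,1)$ by $\frac{1-\mu}n\sum_{l=0}^{n-1}q^{-l}=1$. The inequality between the arithmetic and geometric means gives $q^2\ge(1-\mu)^{4/(n-1)}$.

Put $z=(1,q^{-1},\dots,q^{-(n-1)})$. Then $Hz=z-\mathbf 1$ is nonnegative and its first coordinate is zero. Greedy minimization from $z$ replaces the last coordinate by $q$, which gives a permutation of $qz$.

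Start from $x^0=e_1+\eta z$ with small $\eta>0$. Block 1 is selected, and $x^1=\eta z$. As $\eta\to0$, the point $v^1$ tends to $e_1-He_1/n$, whose coordinates are all positive. By Lemma 1, for small $\eta$ every $v^k-x^k$ with $k\ge1$ has positive coordinates. By induction, $x^k$ is a permutation of $\eta q^{k-1}z$ and its gradient is nonnegative, so $y^k=x^k$. Hence $\Delta(x^{k+1})=q^2\Delta(x^k)$ for $k\ge1$. ∎

## Comparison on quadratic and transport problems

The hypothesis of [1] about block conditioning was based on quadratic problems and on entropic optimal transport. Theorem 2 compares the worst cases of two methods. We now show that on a single problem of either type the gap between them can be arbitrarily large. Throughout this section Algorithm 2 uses the adaptive rule.

**Theorem 4.** *Consider*
$$f(x_0,x_1,x_2)=\tfrac12\big(x_0^2+x_1^2+\varepsilon x_2^2\big)-\varepsilon x_0(x_1-2x_2),$$
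*with blocks $(x_0,x_1)$ and $x_2$ and starting point $(1,0,\varepsilon^3)$. As $\varepsilon\downarrow0$, the condition number of $f$ is $(1+o(1))/\varepsilon$, and those of both diagonal blocks of its Hessian tend to $1$.*

*For small $\varepsilon$, plain alternating minimization, beginning with the first block, reaches $\Delta\le\varepsilon^8$ in three block steps. Algorithm 2 with the adaptive rule never selects the second block and needs $(\frac18+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$ iterations to reach the same accuracy.*

*Proof.* Let $H$ be the Hessian and put
$$z=\Big(\frac{-2\varepsilon}{1-\varepsilon^2},\ \frac{-2\varepsilon^2}{1-\varepsilon^2},\ 1\Big).$$
Then $Hz=(0,0,\varepsilon+O(\varepsilon^2))$. The first diagonal block of $H$ has eigenvalues $1\pm\varepsilon$. The matrix $H$ has two eigenvalues $1+O(\varepsilon)$ and determinant $\varepsilon+O(\varepsilon^2)$. This proves the claims on conditioning.

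Minimization over the first block maps $x$ to $x_2z$, and $\Delta(\zeta z)=(\frac12+o(1))\varepsilon\zeta^2$. Minimization over the second block sets $x_2=-2x_0$. So the first and third plain steps give $\varepsilon^3z$ and $\frac{4\varepsilon^4}{1-\varepsilon^2}z$. At the latter point $\Delta=(8+o(1))\varepsilon^9$.

For Algorithm 2 we have $g^0=(1,-\varepsilon,2\varepsilon)+O(\varepsilon^4)$, $x^1=\varepsilon^3z$ and $a_1=1+O(\varepsilon^2)$. Thus $v^1=\varepsilon d+O(\varepsilon^2)$, where $d=(0,1,-2)$. Put $d^k=(v^k-x^k)/\varepsilon$. We prove by induction that, for all $k\ge1$,
$$x^k=\zeta_kz,\qquad0<\zeta_k\le\varepsilon^3(1-3\varepsilon)^{k-1},\qquad\|d^k-d\|\le\sqrt\varepsilon .$$
All error terms below are uniform in $k$.

Under these hypotheses, $Hd^k=(0,1,0)+o(1)$ and $\langle Hx^k,d^k\rangle=-(2+o(1))\varepsilon\zeta_k$. So the minimizer on the line is
$$y^k=x^k+(2+o(1))\varepsilon\zeta_kd^k,$$
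and it lies inside the segment. There $g^k=\varepsilon\zeta_k\big((0,2,1)+o(1)\big)$. Hence the first block is selected, $t_k=\frac45+o(1)$, and
$$\zeta_{k+1}=\big(1-(4+o(1))\varepsilon\big)\zeta_k .$$
By (3) with $T=2$,
$$\|v^{k+1}-v^1\|\le\sum_{i\ge1}2(i+1)\cdot3\varepsilon^4(1-3\varepsilon)^{i-1}=O(\varepsilon^2).$$
So $d^{k+1}=d+O(\varepsilon)$, which completes the induction.

Finally, $\Delta(x^1)=(\frac12+o(1))\varepsilon^7$, and each further iteration multiplies $\Delta$ by $1-(8+o(1))\varepsilon$. This gives the iteration count. ∎

We turn to entropic optimal transport. For probability vectors $p,c$, a cost matrix $C$ and $\gamma>0$, the dual objective used in [1] is
$$f(u,w)=\gamma\Big(\ln\sum_{i,j}e^{u_i+w_j-C_{ij}/\gamma}-\langle u,p\rangle-\langle w,c\rangle\Big).\tag{9}$$
Plain alternating minimization over $u$ and $w$ is Sinkhorn's algorithm. One sweep consists of both block steps.

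**Theorem 5.** *For every $\delta\in(0,1)$ and $\gamma>0$ there is a $3\times2$ problem (9), with positive marginals and costs, such that the following holds from the starting point $u=0$, $w=0$. Every Sinkhorn sweep multiplies $\Delta$ by at most $\delta$, whereas Algorithm 2 with the adaptive rule satisfies $\liminf_k\Delta(x^k)^{1/k}\ge1-\delta$.*

*Proof.* Neither method changes when $f$ is multiplied by a positive constant, so take $\gamma=1$. Values and gradients of $f$ do not change when a constant vector is added to $u$ or to $w$. We may therefore work in the three-dimensional space $\mathbf 1^\perp\times\mathbf 1^\perp$.

Choose $c=(c_1,c_2)$ with $c_1>0$ so small that $6c_1c_2<1$ and $q=(1+24c_1c_2)^{-1}$ satisfies $q^2>1-\delta$. By Lemma 6(ii), the matrix $H=\operatorname{diag}(\frac13,2c_1c_2)$ and the direction $d=(1,-2)$ belong to a stable cycle with factor $q$.

For small $s>0$ put $p=(\frac13+s,\frac13+s,\frac13-2s)$ and $\varepsilon=s+3s^2$. The matrix $\operatorname{diag}(p)-pp^T$ has eigenvectors
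$$b_1=\frac{(1,-1,0)}{\sqrt2},\qquad b_2=\frac{(1,1,-2)}{\sqrt6},$$
with eigenvalues $\frac13+s$ and $\frac13-s-6s^2$. Use the orthonormal basis $e_0=(b_2+b_1)/\sqrt2$, $e_1=(b_2-b_1)/\sqrt2$ for the block $u$, and $e_2=(1,-1)/\sqrt2$ for the block $w$. Define
$$\Pi=pc^T+2\varepsilon\,e_0e_2^T,\qquad C_{ij}=-\ln\Pi_{ij}.$$
For small $s$, the matrix $\Pi$ has entries in $(0,1)$ and marginals $p,c$. So the costs are positive and $0$ minimizes $f$.

The Hessian at $0$ has diagonal blocks $\operatorname{diag}(p)-pp^T$ and $\operatorname{diag}(c)-cc^T$, and off-diagonal block $\Pi-pc^T$. In our basis it equals
$$\tilde H=\begin{pmatrix}\frac13-3s^2&-\varepsilon&2\varepsilon\\-\varepsilon&\frac13-3s^2&0\\2\varepsilon&0&2c_1c_2\end{pmatrix}.$$
Thus $\tilde He_0=(\frac13-3s^2)e_0-\varepsilon d$, and $\tilde H\to\frac13\oplus H$ as $s\to0$. For each small $s$, Lemma 5 provides starting points arbitrarily close to $0$ from which $\liminf_k\Delta(x^k)^{1/k}\ge1-\delta$.

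The Sinkhorn sweep is a smooth map fixing $0$. Its derivative there is the product of the two block minimization maps of $\tilde H$, which tends to zero as $s\to0$. So for small $s$, every sweep within a small enough sublevel set multiplies $\Delta$ by at most $\delta$.

Choose a starting point $(u^0,w^0)$ from Lemma 5 inside this sublevel set, and replace $C_{ij}$ by $C_{ij}-u^0_i-w^0_j$. This translates the starting point to the origin and adds a constant to $f$. The costs remain positive if the point is close enough to $0$. ∎

## Conclusion

When they are not given $\mu$, neither AGMsDR nor AAM has an accelerated linear rate in the worst case. For two blocks and large $\kappa$, the guaranteed decrease $1/(2\kappa)$ from [1] can be raised to about $1.37/\kappa$ and no further, which leaves AAM behind plain alternating minimization. For the adaptive rule, the decrease $1/(n\kappa)$ cannot be improved by any constant factor uniformly in $n$.

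Theorem 4 shows that, for the adaptive rule, well-conditioned and weakly coupled blocks do not guarantee fast convergence. Theorem 5 shows that the same slowdown occurs in entropic transport. These are statements about specially chosen problems and starting points, and they do not contradict the experiments in [1].

We have not determined the exact value of $\rho_n$ for $n\ge3$, or its sharp asymptotic constant for the fixed rule. Matching bounds at every iteration count have been proved only for option (a) of AGMsDR.
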